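# PAC Reinforcement Learning with a Model That Is Wrong on Large Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate model can spare a reinforcement learning (RL) agent most of its real-world exploration. If the model is wrong on only a few state-action pairs, the number of real trajectories need not depend on the size of the environment. Simulators, however, tend to fail on whole regions. We suppose that the errors lie in an unknown region from a known class, assume nothing about the dynamics inside it, and ask the learner to match the best policy that does not rely on the region.

We determine, for *every* class, whether this is possible with polynomially many trajectories and no dependence on the numbers of states and actions. The answer is given by two combinatorial parameters, and every obstruction already appears at horizon 3. We also prove a trichotomy in the horizon $H$. For any class and any fixed small accuracy, the sample complexity is infinite, $\tilde\Theta(H)$, or $O(\log H)$, and all three cases occur.

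## 1 Introduction

Training in a simulator is a standard way to avoid the cost of real data in RL. Since every simulator makes mistakes, a basic question is which mistakes can be overcome with little real experience.

Jiang (2018) studied a model that is wrong on $K$ unknown state-action pairs. He showed that even $K=1$ can make the true optimum expensive to find. On the other hand, $\tilde O(K^2H^2/\epsilon^3)$ trajectories suffice to match the best policy that does not rely on the wrong pairs, however large the environment is. He singled out the smallness of $K$ as a major limitation, and noted that covering arguments would remove it only at a cost typically exponential in the dimension.

This paper addresses that limitation. A simulator may fail throughout an unknown range of joint angles, or on an unknown algebraic surface. Such a region can contain arbitrarily many pairs, none of which is visited twice, so the pairs cannot be tested individually. The learner is never told that it has entered the region, and the dynamics there can send it anywhere.

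We show that the problem is governed by two kinds of hard instances, which we call *walls* and *locks* (Sec. 4). Walls decide whether the sample complexity is polynomial, and locks decide how it grows with the horizon. The main work is to prove that nothing else is hard. We give one algorithm (Sec. 5) and two combinatorial constructions for it (Sec. 6 and 7). We use no realizable class of dynamics or values and no rank or coverage condition. The class of regions may be infinite.

## 2 Preliminaries

We use the setting of Jiang (2018). The real environment is an MDP $M=(\mathcal S,\mathcal A,P,R,H,\mu)$ with finite but arbitrarily large $\mathcal S$ and $\mathcal A$. States are arranged in $H$ levels. Rewards are non-negative, and any sequence of pairs, one from each level, has total reward at most 1. The expected return of a policy $\pi$ is $v_M^\pi$. Policies may be randomized, and in particular may be mixtures.

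The learner knows a model $\widehat M=(\mathcal S,\mathcal A,\widehat P,R,H,\mu)$. Computation is free, and we count trajectories in $M$. Throughout, $H\ge3$, $\epsilon\le1/12$ and $\delta\le1/3$. The notation $\tilde O$ hides logarithms of $H$ and of the displayed bound, but never of $|\mathcal S|$ or $|\mathcal A|$.

We use three standard facts about a set system of VC dimension at most $d\ge1$, under any probability measure $\lambda$.

- It has at most $(n+1)^d$ traces on $n$ points (Sauer's lemma).
- For $p\le1/2$, some set of $O(\frac dp\log\frac dp)$ points meets every member of measure at least $p$ (Haussler and Welzl 1987).
- Some $e(d+1)(2e/\alpha)^d$ or fewer members form an $\alpha$-cover in the distance $\lambda(X\triangle X')$ (Haussler 1995).

## 3 Problem formulation

### Error regions

Each pair has a known *descriptor* $\phi(s,a)\in\mathcal Z$, such as a feature vector. The learner knows a nonempty class $\mathcal C$ of subsets of $\mathcal Z$, called *regions*. A special descriptor $\bot$, which lies in no region, marks pairs that are not under suspicion.

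**Definition 1 (Valid region).** Let $\xi=\epsilon/(5H)$. A region $X\in\mathcal C$ is *valid* if $\|P(s,a)-\widehat P(s,a)\|_{TV}\le\xi$ whenever $\phi(s,a)\notin X$.

Our only assumption is that some region is valid.

### Goal

For $B\subseteq\mathcal Z$, let $\widehat M_{\setminus B}$ be Jiang's penalized model. It follows $\widehat M$, but ends the episode after paying the reward of the first pair whose descriptor is in $B$. Write $v^\pi(B)$ for the value of $\pi$ in this model, and let $v(B)=\max_\pi v^\pi(B)$. With probability $1-\delta$, the learner must return $\pi$ with

$$v_M^\pi\ \ge\ \max_{X\text{ valid}}v(X)-\epsilon. \tag{1}$$

**Definition 2 (Sample complexity).** Let $n_{\mathcal C}(H,\epsilon,\delta)$ be the least number of trajectories that suffices for (1), in the worst case over $\mathcal S,\mathcal A,\widehat M,\phi$ and $M$. We omit $\delta$ when it is $1/3$.

Thus $n_{\mathcal C}$ is finite exactly when dependence on $|\mathcal S|$ and $|\mathcal A|$ can be avoided.

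**Remark 1.** For injective $\phi$ and the class of sets of size at most $K$, (1) is the objective of Jiang's Theorem 2. If the model is exact outside $X$ and an optimal policy avoids $X$, then $v(X)$ is the true optimal value.

Jiang's other benchmark, the worst optimal value of a partially repaired model, is unattainable for large regions even when the region is known. Consider a bandit model in which every arm always wins, while in reality one arm wins with probability $0.9$ and the rest never do. That benchmark is $0.9$, and reaching it requires searching the arms.

**Fact 1.** For all $\pi,B,X$, we have $v^\pi(B)\ge v^\pi(X)-\Pr^\pi_{\widehat M}[\text{some descriptor in }B\setminus X\text{ is visited}]$.

Indeed, a trajectory of $\widehat M$ that avoids $B\setminus X$ is stopped no earlier by $B$ than by $X$.

## 4 Necessary and sufficient conditions

### Two kinds of hard instances

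Jiang's lower bound is a wall with one open gate. We also need thicker walls, in which a route passes several gates. These are set-pair systems in the sense of Bollobás (1965).

**Definition 3 (Wall).** A *$k$-wall of width $N$* consists of regions $X_1,\dots,X_N\in\mathcal C$ and sets $S_1,\dots,S_N$ of at most $k$ descriptors each, such that $S_i\cap X_j=\emptyset$ if and only if $i=j$. Let $w_k$ be the supremum of the widths of $k$-walls.

If the errors fill $X_j$, then $S_j$ is the only open route. Clearly $1\le w_1\le w_2\le\cdots$.

In the second kind of instance, a combination must be discovered one digit at a time. For a family $\mathcal F\subseteq\mathcal C$, write

$$\mathcal F[z]=\{X\in\mathcal F:z\in X\},\qquad \mathcal F[z,z']=\{X\in\mathcal F:z\in X,\ z'\notin X\}.$$

**Definition 4 (Lock depth).** The empty family has depth $-1$, and every other family has depth at least 0. For $j\ge0$, a family $\mathcal F$ has depth at least $j+1$ if, for some $z,z'$, both $\mathcal F[z,z']$ and $\mathcal F[z',z]$ have depth at least $j$. Let $L(\mathcal F)$ be the supremum of these depths, and let $L=L(\mathcal C)$.

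### Nothing else is hard

**Theorem 1.** *For every class $\mathcal C$,*

$$n_{\mathcal C}(H,\epsilon)=\Omega\Big(\frac{w_1-1}{\epsilon^2}+\log w_2\Big).$$

*If $w_2<\infty$, then*

$$n_{\mathcal C}(H,\epsilon,\delta)=\tilde O\Big(\min\Big\{\frac{w_1^5H^2\log(2w_2)}{\epsilon^4},\ \frac{w_1^3w_2H}{\epsilon^3}\Big\}+\frac{w_1}{\epsilon^2}\log\frac1\delta\Big).$$

So a sequence of classes has polynomial sample complexity if and only if $w_1$ and $\log w_2$ grow polynomially.

**Theorem 2.** *For every class $\mathcal C$, we have $n_{\mathcal C}(H,\epsilon)\ge\min\{L,H-1\}/(18\epsilon)$. If $w_1$ and $L$ are finite, then*

$$n_{\mathcal C}(H,\epsilon,\delta)=\tilde O\Big(\frac{w_1\,(L+\log(1/\delta))}{\epsilon^2}\Big),$$

*where $H$ enters only through one factor of $\log H$.*

**Corollary 1 (Trichotomy).** *Fix $\mathcal C$ and $\epsilon$. Exactly one of the following holds.*

1. *$w_2=\infty$, and $n_{\mathcal C}(H,\epsilon)=\infty$ for every $H\ge3$.*
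2. *$w_2<\infty$ and $L=\infty$, and $n_{\mathcal C}(H,\epsilon)=\tilde\Theta(H)$.*
3. *$w_2<\infty$ and $L<\infty$, and $n_{\mathcal C}(H,\epsilon)=O(\log H)$.*

The corollary is immediate from the theorems. The lower bounds are proved in Appendix A, and the following examples are verified in Appendix E.

| Regions | Parameters | $n_{\mathcal C}(H,\epsilon)$ |
|---|---|---|
| Sets of at most $K$ points | $w_1\le K+1$, $L\le K$ | $\tilde O(K^2/\epsilon^2)$ |
| Boxes in $\{1,\dots,q\}^D$ | $w_1\le2D$, $L\le2D\log_2q$ | $\tilde O(D^2\log q/\epsilon^2)$ |
| Zero sets of functions in a $D$-dimensional linear space | $w_1,L\le D$ | $\tilde O(D^2/\epsilon^2)$ |
| Branches of the infinite binary tree | $w_2\le4$, $L=\infty$ | $\tilde\Theta(H)$ for fixed $\epsilon$ |
| Intervals of $\mathbb R$ | $w_1=2$, $w_2=\infty$ | $\infty$ |

The first row improves Jiang's Theorem 2 by a factor of $H^2/\epsilon$, up to logarithms. The next two allow exponentially large and infinite regions at polynomial cost. The last shows that excluding Jiang's hard instance is not enough.

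## 5 Bet against the model

From now on we fix $\widehat M$ and $\phi$, and restrict all regions to the finite set of descriptors in use. This does not increase $w_k$ or $L$.

Fix a target value $u$, and suppose that $\mathcal F=\{X\in\mathcal C:v(X)\ge u\}$ is nonempty. We will search over $u$ at the end. The algorithm consults experts, each of which distrusts some descriptors.

**Definition 5 (Committee).** A committee with parameters $(n_0,b,m,\gamma)$, where $b\ge1$ and $0<\gamma\le1$, is a finite set of experts. Each expert $e$ has a family $\mathcal F_e\subseteq\mathcal F$, a *distrusted set* $D_e\subseteq\mathcal Z$, and a rank in $\{0,\dots,m\}$. We require the following.

- **(C1)** There are at most $n_0$ *initial* experts, and their families cover $\mathcal F$.
- **(C2)** For each $e$ and $z\notin D_e$, there are at most $b$ experts of smaller rank whose families cover $\mathcal F_e[z]$. They are the *successors* of $e$ at $z$.
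- **(C3)** For every distribution $\nu$ over experts, the set $B(\nu)=\{z:\nu(e:z\notin D_e)<\gamma\}$ satisfies $v(B(\nu))\ge u-\epsilon/10$.

Algorithm 1 plans using only descriptors trusted by a $\gamma$ fraction of the weight. At each real transition, it bets against the experts who trust that transition that the outcome will be worse than predicted. The capital $\kappa_e$ won against an expert reduces its weight. Stakes are divided by the trusting mass, as in importance weighting (Auer et al. 2002). This makes the bets telescope, so the total weight falls whenever the return is disappointing.

An expert may also trust a descriptor that lies in the true region. Since the learner cannot observe this, each expert passes a little weight to its successors at every visited descriptor it trusts. This way of guessing mistakes follows Ben-David, Pál, and Shalev-Shwartz (2009).

**Algorithm 1** MODEL_BET$(u,T)$

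Set $\theta=\epsilon/40$ and $\eta=\theta\gamma/8$. Let $\omega_1$ be the uniform distribution on the initial experts. For $t=1,\dots,T$:

1. Let $W_t=\sum_e\omega_t(e)$, $\nu=\omega_t/W_t$ and $B=B(\nu)$. Let $\pi_t$ and $V_t$ be a deterministic optimal policy and the optimal value function of $\widehat M_{\setminus B}$, defined on all states.
2. Collect a full real trajectory with $\pi_t$. Denote its states, descriptors, rewards and return by $s_h,z_h,r_h$ and $G_t$. Put $Y_h=\sum_{i<h}r_i+V_t(s_h)+(h-1)\xi$.
3. Set $\kappa_e=1$ for all $e$. For $h=1,2,\dots$:
   - If $h=H$, or $z_h\in B$, or $\nu(e:\kappa_e\ge2)>\gamma/2$, go to step 4.
   - Let $I_h=\{e:\kappa_e<2,\ z_h\notin D_e\}$ and $\beta_h=\eta(1+2\theta Y_h)(Y_{h+1}-Y_h)/\nu(I_h)$.
   - Multiply $\kappa_e$ by $1-\beta_h$ for each $e\in I_h$.
4. Set $\omega_{t+1}(e)=4\omega_t(e)/(3+\kappa_e)$ for all $e$.
5. For each $e$, each $h\le H$ with $z_h\notin D_e$, and each successor $e'$ of $e$ at $z_h$, add $\omega_t(e)/(THb)$ to $\omega_{t+1}(e')$.

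Return the uniform mixture $\bar\pi$ of $\pi_1,\dots,\pi_T$ and the average $\bar G$ of the returns.

**Proposition 1.** *Suppose that every $u$ with nonempty $\mathcal F$ has a committee with parameters $(n_0,b,m,\gamma)$. Let $J=\lceil\log_2(4/\epsilon+1)\rceil$ and $\delta'=\delta/(3J)$. If*

$$T\ge\frac{12800\,\Lambda}{\gamma\epsilon^2},\qquad\text{where }\Lambda=1+\log\frac{n_0}{\delta'}+m\log(2THb),$$

*then $JT$ trajectories suffice for (1) with probability $1-\delta$.*

The proof compares two bounds on the total weight, both proved in Appendix B. The first holds for every trajectory, which is why we need no assumption on the dynamics inside the region. Write $s_1^t$ for the initial state of episode $t$.

**Lemma 1.** *For every $t$,*

$$\frac{W_{t+1}}{W_t}\le1+\frac1T+\frac\eta4\Big(G_t-V_t(s_1^t)+\frac\epsilon4\Big).$$

**Lemma 2.** *If $\mathcal F$ contains a valid region, then $\log W_{T+1}\ge1-\Lambda$ with probability at least $1-\delta'$.*

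*Proof of Proposition 1.* Suppose that $\mathcal F$ contains a valid region. Take logarithms in Lemma 1, sum over $t$, and apply Lemma 2. This gives

$$\bar G\ge\frac1T\sum_tV_t(s_1^t)-\frac\epsilon4-\frac{4\Lambda}{\eta T}.$$

The last term is at most $\epsilon/10$. By (C3), each $V_t(s_1^t)\in[0,1]$ has conditional mean at least $u-\epsilon/10$. By Azuma's inequality their average is at least $u-\epsilon/10-\epsilon/20$, except with probability $\delta'$. Hence $\bar G\ge u-\epsilon/2$ with probability $1-2\delta'$.

Whether or not $\mathcal F$ contains a valid region, Azuma's inequality also gives $v_M^{\bar\pi}\ge\bar G-\epsilon/4$ with probability $1-\delta'$.

Now run a binary search over the multiples of $\epsilon/4$. Initially 0 is accepted, with an arbitrary policy, and the first multiple above 1 is rejected. Accept a tested $u$ if $\mathcal F\ne\emptyset$ and $\bar G\ge u-\epsilon/2$, and reject it otherwise. After at most $J$ runs, some $u$ is accepted and $u+\epsilon/4$ is rejected.

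With probability $1-\delta$, the rejection implies $\max_{X\text{ valid}}v(X)<u+\epsilon/4$, and the accepted policy has value at least $u-3\epsilon/4$. This is (1). ∎

## 6 Build a committee when locks are shallow

The next fact connects thin walls to (C3). Part (b) is known (Fabiański et al. 2018, Lemma 3).

**Fact 2.** *Let $\mathcal G\subseteq\mathcal C$ be nonempty.*

*(a) The VC dimension of $\mathcal G$ is at most $w_1$.*

*(b) If a set lies in no member of $\mathcal G$, then the same is true of some nonempty subset of size at most $w_1$.*

*(c) For any distribution $\nu$ on $\mathcal G$, the set $\{z:\nu(X:z\notin X)<1/w_1\}$ lies in a member of $\mathcal G$.*

*Proof.* A shattered set gives a 1-wall of the same size. So does a minimal set that lies in no member. For (c), a union bound shows that any $w_1$ or fewer points of the given set lie in a common member, and (b) applies. ∎

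The main step is to show that some region is a good guess, in the sense that any evidence against it reduces the lock depth.

**Lemma 3.** *Every nonempty $\mathcal G\subseteq\mathcal C$ has a member $X(\mathcal G)$ with the following property. For each $z\notin X(\mathcal G)$, the family $\mathcal G[z]$ is covered by at most $w_1$ subfamilies of $\mathcal G$ of depth less than $L(\mathcal G)$.*

*Proof.* Call a subfamily *shallow* if its depth is less than $L(\mathcal G)$. Let $U$ be the set of $z$ for which $\mathcal G[z]$ cannot be covered by $w_1$ shallow subfamilies. We need a member of $\mathcal G$ that contains $U$. Suppose there is none. By Fact 2(b), some $S\subseteq U$ of size $j\in[1,w_1]$ lies in no member.

For distinct $z,z'\in S$, Definition 4 implies that at least one of $\mathcal G[z,z']$ and $\mathcal G[z',z]$ is shallow. Orient each pair as $z\to z'$ so that $\mathcal G[z,z']$ is shallow. Every tournament has a Hamiltonian path, so we can order $S$ as $z_1\to z_2\to\cdots\to z_j$.

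A member containing $z_1$ must omit a point of $S$. Considering the first point it omits gives

$$\mathcal G[z_1]\subseteq\bigcup_{i<j}\mathcal G[z_i,z_{i+1}].$$

This contradicts $z_1\in U$. ∎

*Proof of the upper bound in Theorem 2.* Take one expert for each nonempty $\mathcal G\subseteq\mathcal F$, with family $\mathcal G$, distrusted set $X(\mathcal G)$ and rank $L(\mathcal G)$. The only initial expert is $\mathcal F$. Lemma 3 gives (C2) with $b=w_1$.

With $\gamma=1/w_1$, Fact 2(c) puts $B(\nu)$ inside some $X\in\mathcal F$. Then $v(B(\nu))\ge v(X)\ge u$ by Fact 1, which gives (C3). Apply Proposition 1 with parameters $(1,w_1,L,1/w_1)$. ∎

## 7 What if the locks are arbitrarily deep?

When $L=\infty$, we bound the number of policies that matter and stop distinguishing regions on descriptors those policies rarely visit. The starting point is that walls of thickness 2 control all thicker walls.

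**Lemma 4.** *If $w_2<\infty$, then for every $k$,*

$$\log w_k\le kw_2\log(2k^2)\qquad\text{and}\qquad\log w_k=O\big(k^2w_1\log(2k)\log w_2\big).$$

The proof is in Appendix C. For a policy $\pi$, let $\lambda_\pi$ be the law of the descriptor at a uniformly random step of its trajectory in $\widehat M$.

**Lemma 5.** *For some $k=\tilde O(w_1H/\epsilon)$, there is a set $\Pi$ of at most $w_k$ policies such that every $X\in\mathcal F$ has some $\pi\in\Pi$ with $v^\pi(X)\ge u-\epsilon/20$.*

*Proof.* For $X\in\mathcal F$, let $\pi_X$ be optimal in $\widehat M_{\setminus X}$. The system $\{X'\setminus X:X'\in\mathcal F\}$ has VC dimension at most $w_1$. Choose a set $S_X$ of at most $k$ points that meets all its members of $\lambda_{\pi_X}$-measure at least $\epsilon/(20H)$. We may assume $S_X\cap X=\emptyset$. By Fact 1, for $X'\in\mathcal F$,

$$S_X\cap X'=\emptyset\quad\Longrightarrow\quad v^{\pi_X}(X')\ge u-\epsilon/20.$$

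Take a minimal $\mathcal F_0\subseteq\mathcal F$ such that every $X'\in\mathcal F$ avoids $S_X$ for some $X\in\mathcal F_0$. By minimality, for each $X\in\mathcal F_0$ some region avoids $S_X$ and meets all the other chosen sets. These sets and regions form a $k$-wall, so $|\mathcal F_0|\le w_k$. Let $\Pi=\{\pi_X:X\in\mathcal F_0\}$. ∎

Let $\lambda$ be the average of $\lambda_\pi$ over $\Pi$. It is tempting to use a fine $\lambda$-cover of $\mathcal F$ as the committee. The difficulty is that the real dynamics may steer the agent into the tiny set on which the true region differs from its representative, and so discredit that representative. We therefore let each expert distrust a small additional set. The potential below adapts the shattering probabilities of Goel et al. (2023).

Set $\gamma=1/(2w_1)$ and $\rho=\gamma\epsilon/(20H|\Pi|)$. For $X_0\in\mathcal F$ and $\mathcal G\subseteq\mathcal F$, define

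$$p_j(X_0,\mathcal G)=\Pr_{z_1,\dots,z_j\sim\lambda}\big[\exists X\in\mathcal G:\ z_1,\dots,z_j\in X\setminus X_0\big],$$

where the points are independent. Thus $p_0$ is 1 if $\mathcal G$ is nonempty and 0 otherwise.

**Lemma 6.** *Let $\alpha=1/(2\lceil17w_1^2/\rho^2\rceil)$. If $\lambda(X\setminus X_0)\le\alpha$ for all $X\in\mathcal G$, then $p_{2w_1}(X_0,\mathcal G)<\rho^{2w_1}$.*

The proof is in Appendix D.

*Proof of the upper bound in Theorem 1.* The experts are the triples $e=(X_0,\mathcal G,j)$ with $\mathcal G\ne\emptyset$, $1\le j\le2w_1$ and $p_j(X_0,\mathcal G)<\rho^j$. Such an expert has family $\mathcal G$ and rank $j$. It distrusts $D_e=X_0\cup E_e$, where

$$E_e=\{z\notin X_0:\ p_{j-1}(X_0,\mathcal G[z])\ge\rho^{j-1}\}.$$

Since $\sum_{z\notin X_0}\lambda(z)\,p_{j-1}(X_0,\mathcal G[z])=p_j(X_0,\mathcal G)$, Markov's inequality gives $\lambda(E_e)<\rho$.

*(C1).* Take an $\alpha$-cover of $\mathcal F$. For each center $X_0$, let $\mathcal G$ be its ball of radius $\alpha$. By Lemma 6, $(X_0,\mathcal G,2w_1)$ is an expert, and we declare it initial. Then $\log n_0=O(w_1\log(w_1/\rho))$.

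*(C2).* If $z\notin D_e$, then $p_{j-1}(X_0,\mathcal G[z])<\rho^{j-1}$. So either $\mathcal G[z]$ is empty, or $j\ge2$ and $(X_0,\mathcal G[z],j-1)$ is a successor. Thus $b=1$ and $m=2w_1$.

*(C3).* Given $\nu$, apply Fact 2(c) to the induced law of the center $X_0$. This gives $X\in\mathcal F$ containing every $z$ with $\nu(e:z\notin X_0)<2\gamma$.

Let $E=\{z:\nu(e:z\in E_e)>\gamma\}$. Markov's inequality gives $\lambda(E)\le\rho/\gamma$. A descriptor outside $X\cup E$ is trusted by mass at least $\gamma$, so $B(\nu)\subseteq X\cup E$. Take the policy $\pi\in\Pi$ that Lemma 5 assigns to $X$. By Fact 1,

$$v(B(\nu))\ge v^\pi(X)-H\lambda_\pi(E)\ge u-\frac\epsilon{20}-\frac{H|\Pi|\rho}{\gamma}=u-\frac\epsilon{10}.$$

Proposition 1 now applies with $\Lambda=O(w_1\log(w_1w_kHT/\epsilon)+\log(1/\delta'))$. The number of trajectories is

$$\tilde O\Big(\frac{w_1^2\log(2w_k)+w_1\log(1/\delta)}{\epsilon^2}\Big).$$

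Substituting $k=\tilde O(w_1H/\epsilon)$ into the two bounds of Lemma 4 completes the proof. ∎

## 8 Conclusions and discussions

We draw three conclusions.

1. The size of an error region does not determine its cost. The wall widths $w_1$ and $w_2$ decide whether the cost is polynomial (Theorem 1).
2. Once walls are bounded, locks are the only source of more than logarithmic growth in the horizon (Theorem 2).
3. A learner can avoid the errors of a model without ever confirming that a particular pair is wrong (Algorithm 1).

We close with related work, limitations and open questions.

- **Imperfect models.** The closest work is Jiang (2018), from which we take the setting, the benchmark and the thin wall. Lim, Xu, and Mannor (2013) allow an unknown set of adversarial pairs in a tabular MDP. Vemula et al. (2020) plan around discovered errors in deterministic systems, with bounds in terms of state counts or covering numbers. Feng, Yin, and Yang (2019) and Wagenmaker et al. (2024) bound the magnitude of the error at every pair.

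- **General frameworks.** Appel and Kosoy (2025) and Chen and Rakhlin (2025) study hypotheses that only partly constrain the environment, and the former also use a betting estimator. Their general upper bounds combine a decision-estimation coefficient with a log-cardinality or covering term. That term can grow with the environment even for the classes in the first row of our table. Our characterization has no such term.

- **Combinatorial precedents.** The parameter $w_1$ is the co-matching index of Fabiański et al. (2018), who study search with exact counterexamples. Hanneke, Livni, and Moran (2021) characterize proper online learning by a Helly-type number and the Littlestone dimension. Theorem 2 has a similar form, but our learner sees no labels, and lock depth differs from Littlestone dimension. For half-lines, the former is 0 and the latter is infinite. The abstention method behind Sec. 7 is due to Goel et al. (2023) and was sharpened by Blanchard et al. (2026).

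- **Limitations.** The characterization is a worst case over models, and a particular model may be easy for a hard class. The committees can be very large, and we make no claim of computational efficiency.

- **Open questions.** Our bounds match up to polynomial factors, and the optimal exponents remain open. We also do not know whether the factor $\log H$ in Theorem 2 is ever necessary.

## A Proofs of the lower bounds

In each construction, winning means reaching a state with reward 1, and losing means entering a sink with reward 0. Pairs not mentioned have descriptor $\bot$ and correct dynamics. Short constructions are padded to horizon $H$.

**Thin walls.** Take a 1-wall of width $N\ge2$, with $S_i=\{z_i\}$. The model is a bandit whose arm $i$ has descriptor $z_i$ and wins with probability $1/2+3\epsilon$. In the environment $M_j$, all arms other than $j$ win with probability $1/2$. Then $X_j$ is valid and $v(X_j)=1/2+3\epsilon$. A successful policy plays $j$ with probability at least $2/3$, so it identifies $j$.

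Let $M_0$ have all arms at $1/2$. The KL divergence between the transcripts in $M_0$ and $M_j$ is at most $36\epsilon^2$ times the expected number of pulls of $j$ in $M_0$. Apply Pinsker's inequality and average over $j$. A successful learner with $n$ episodes satisfies

$$\frac23\le\frac1N+\sqrt{\frac{18\epsilon^2n}{N}}.$$

Hence $n\ge N/(648\epsilon^2)$.

**Walls of thickness 2.** Take a 2-wall of width $N\ge2$. The model has $N$ deterministic routes of two transitions, all winning. The transitions of route $i$ carry the descriptors in $S_i$, repeated if necessary. In $M_j$, every pair with descriptor in $X_j$ loses. Then $X_j$ is valid, $v(X_j)=1$, and only route $j$ wins.

Given the route, an episode has three possible outcomes. After fixing its random bits, the learner has at most $3^n$ possible outputs, each successful for at most one $j$. Hence $3^n\ge2N/3$. This completes Theorem 1.

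**Locks.** Let $\ell=\min\{L,H-1\}\ge1$. Unfold Definition 4 into a binary tree of depth $\ell$. At a node with family $\mathcal G$ and witnesses $z,z'$, the edge labeled $z$ leads to $\mathcal G[z',z]$, and the edge labeled $z'$ leads to $\mathcal G[z,z']$. Each leaf $\sigma$ has a region $X_\sigma$ that omits every label on its path and contains the label of every edge branching off that path.

The model walks down the tree and wins at every leaf. In $M_\sigma$, each edge branching off the path to $\sigma$ loses with probability $3\epsilon$, and otherwise behaves as in the model. Then $X_\sigma$ is valid and $v(X_\sigma)=1$. A successful policy follows $\sigma$ with probability at least $2/3$.

Draw $\sigma$ uniformly and fix the learner's random bits. In each episode the learner in effect chooses a leaf. We give it at least as much information as it really receives: toss a visible coin of bias $3\epsilon$, and on heads reveal the first position, if any, at which the chosen leaf differs from $\sigma$.

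The posterior is always uniform on the extensions of a known prefix. Each head lengthens this prefix by at most 2 in expectation. So after $n$ episodes, $\sigma$ is fully known with probability at most $6\epsilon n/\ell$. Otherwise the learner succeeds with probability at most $1/2$. Thus $2/3\le1/2+3\epsilon n/\ell$, which completes Theorem 2. ∎

## B Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\tau$ be the value of $h$ at which step 3 stops, and put $\Delta_h=Y_{h+1}-Y_h$. The bound on total rewards gives $Y_h\in[0,1+\epsilon/5]$. Hence $1\le1+2\theta Y_h\le2$, $|\Delta_h|\le2$ and $Y_h^2\le2$.

For $h<\tau$, mass at least $\gamma$ trusts $z_h$, and mass at most $\gamma/2$ has $\kappa_e\ge2$. So $\nu(I_h)\ge\gamma/2$ and $|\beta_h|\le8\eta/\gamma=\theta\le1/2$. In particular every $\kappa_e$ stays in $(0,3]$.

Using $-\log(1-\beta)\le\beta+\beta^2$ for $|\beta|\le1/2$, we get

$$\begin{aligned}
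-\sum_e\nu(e)\log\kappa_e&\le\sum_{h<\tau}\nu(I_h)(\beta_h+\beta_h^2)\\
&\le\eta\sum_{h<\tau}\big[(1+2\theta Y_h)\Delta_h+\theta\Delta_h^2\big]\\
&=\eta\big[Y_\tau+\theta Y_\tau^2-Y_1-\theta Y_1^2\big]\ \le\ \eta(Y_\tau-Y_1+2\theta).
\end{aligned}$$

The function $y\mapsto4/(3+e^y)$ is concave for $y\le\log3$, and its tangent at 0 is $1-y/4$. The gap below the tangent increases on $[0,\log3]$ and exceeds $1/40$ at $y=\log2$. Therefore

$$\sum_e\nu(e)\frac4{3+\kappa_e}\le1+\frac\eta4(Y_\tau-Y_1+2\theta)-\frac1{40}\,\nu(e:\kappa_e\ge2).$$

If $\tau=H$ or $z_\tau\in B$, then $V_t(s_\tau)=r_\tau$, so $Y_\tau\le G_t+\epsilon/5$. Otherwise $Y_\tau\le1+G_t+\epsilon/5$, and the subtracted term is at least $\gamma/80\ge\eta/4$, which cancels the extra 1.

Finally, $Y_1=V_t(s_1^t)$ and $\epsilon/5+2\theta=\epsilon/4$, and step 5 adds weight at most $W_t/T$. ∎

*Proof of Lemma 2.* Let $X^\star\in\mathcal F$ be valid. We follow a sequence of experts $e_t$ with $X^\star\in\mathcal F_{e_t}$, starting from an initial expert given by (C1).

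Call episode $t$ a *mistake* if some $z_h$ lies in $X^\star\setminus D_{e_t}$. In that case, let $e_{t+1}$ be a successor at the first such $z_h$ whose family contains $X^\star$. Otherwise let $e_{t+1}=e_t$. Each mistake lowers the rank, so there are at most $m$ mistakes.

Let $\tilde\kappa_t$ be the product of the factors applied to $\kappa_{e_t}$ in episode $t$ strictly before the first step with $z_h\in X^\star\setminus D_{e_t}$. If there is no such step, include all the factors.

Whether step $h$ contributes a factor is determined before $s_{h+1}$ is drawn, and so is the positive coefficient of $\Delta_h$ in $\beta_h$. If the step contributes, then $z_h\notin B$ and $z_h\notin X^\star$. The Bellman equation gives

$$\Delta_h=V_t(s_{h+1})-\mathbb E_{s'\sim\widehat P(s_h,a_h)}V_t(s')+\xi.$$

Since $X^\star$ is valid and $V_t\in[0,1]$, the conditional mean of $\Delta_h$ is non-negative. Each contributing factor therefore has conditional mean at most 1, and so does $\tilde\kappa_t$ given the earlier episodes. By Markov's inequality, $\prod_t(3+\tilde\kappa_t)/4\le1/\delta'$ with probability $1-\delta'$.

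In an episode without a mistake,

$$\omega_{t+1}(e_{t+1})\ge\frac{4\,\omega_t(e_t)}{3+\tilde\kappa_t}.$$

In a mistake, step 5 gives the same bound divided by $2THb$, because $4/(3+\tilde\kappa_t)\le2$. Hence $W_{T+1}\ge\delta'/(n_0(2THb)^m)=e^{1-\Lambda}$. ∎

## C Proof of Lemma 4

Take a $k$-wall of width $N\ge2$, and write $S_i=\{z_{i,1},\dots,z_{i,k}\}$, allowing repetitions.

**First bound.** This is a Ramsey argument, similar to those of Fabiański et al. (2018). Start with all indices. While at least two remain, remove one and call it the pivot $i$. Each other remaining index $j$ has a label $(h,h')$ with $z_{j,h}\in X_i$ and $z_{i,h'}\in X_j$. Keep only the indices with the most common label, and call that label $(h_i,h_i')$.

Each step keeps at least a $1/(2k^2)$ fraction of the indices. So there are at least $\log N/\log(2k^2)$ pivots, and at least a $1/k$ fraction of them share one value $h_i=h$. For these pivots, the sets $\{z_{i,h},z_{i,h_i'}\}$ and regions $X_i$ form a 2-wall. Indeed, if $j$ is chosen after $i$, then $z_{j,h}\in X_i$ and $z_{i,h_i'}\in X_j$. Hence $\log N\le kw_2\log(2k^2)$.

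**Second bound.** Write $w=w_1$ and $c=(2k)^{-(w+1)}/(w+1)$.

*Claim.* Suppose that $z_{i,h}\in X_j$ for at least a $1/(2k)$ fraction of the pairs $(i,j)\in I_1\times I_2$. Then this holds for all pairs in some $I_1'\times I_2'\subseteq I_1\times I_2$ with $|I_1'|\ge c|I_1|$ and $|I_2'|\ge c|I_2|$.

We use dependent random choice (see Fox and Sudakov 2011). Draw $i\in I_1$ and $j_0,\dots,j_w\in I_2$ independently and uniformly. By Jensen's inequality, $z_{i,h}$ lies in all of $X_{j_0},\dots,X_{j_w}$ with probability at least $(2k)^{-(w+1)}$.

Among any $w+1$ regions, one contains the intersection of the others, since otherwise they would form a 1-wall of width $w+1$. By symmetry, with probability at least $c$,

$$z_{i,h}\in U\subseteq X_{j_0},\qquad\text{where }U=X_{j_1}\cap\cdots\cap X_{j_w}.$$

Fix $j_1,\dots,j_w$ for which the conditional probability is at least $c$. The sets $I_1'=\{i\in I_1:z_{i,h}\in U\}$ and $I_2'=\{j\in I_2:U\subseteq X_j\}$ prove the claim.

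Now let $I$ be any set of at least two indices. At least half of the pairs in $I\times I$ are distinct, so the claim applies to $I\times I$ for some $h$. The two resulting sets are disjoint, because $z_{i,h}\notin X_i$. We can therefore apply the claim to them again, in the opposite order, for some $h'$. This gives disjoint $I',I''\subseteq I$, each of size at least $c^2|I|$, such that

$$z_{i,h}\in X_j\ \text{ and }\ z_{j,h'}\in X_i\qquad\text{for all }i\in I',\ j\in I''. \tag{2}$$

For each ordered pair $(g,g')$ of coordinates, let $f_{g,g'}(I)$ be the largest size of a subset of $I$ on which the sets $\{z_{i,g},z_{i,g'}\}$ and regions $X_i$ form a 2-wall. These $k^2$ quantities are monotone in $I$ and lie in $[1,w_2]$. By (2),

$$f_{h,h'}(I)\ge f_{h,h'}(I')+f_{h,h'}(I'').$$

So replacing $I$ by one of $I'$ and $I''$ at least halves the product of all the $f_{g,g'}$, while keeping a $c^2$ fraction of the indices. This can be repeated until one index remains, and it can happen at most $k^2\log_2w_2$ times. Hence $N\le c^{-2k^2\log_2w_2}$. ∎

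## D Proof of Lemma 6

Write $d=w_1$, $n=\lceil17d^2/\rho^2\rceil$ and $p=p_{2d}(X_0,\mathcal G)$. Draw $z_1,\dots,z_n$ independently from $\lambda$. Call an index set *realized* if it equals $\{i:z_i\in X\setminus X_0\}$ for some $X\in\mathcal G$.

With probability $p$, the first $2d$ points lie in some $X\setminus X_0$. Fix such an $X$ as a function of these points. The remaining points all miss $X\setminus X_0$ with probability at least $1-n\alpha=1/2$. So $\{1,\dots,2d\}$ is realized with probability at least $p/2$, and by symmetry the same holds for every index set of size $2d$.

By Sauer's lemma, at most $(n+1)^d$ sets are realized. Therefore

$$p\le\frac{2(n+1)^d}{\binom n{2d}}\le2\Big(\frac{8d^2}{n}\Big)^d\le2\Big(\frac8{17}\Big)^d\rho^{2d}<\rho^{2d}.\qquad∎$$

## E The examples

**Small sets.** Each region in a 1-wall of width $N$ has at least $N-1$ points. Each level of a lock forces a new point into the region.

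**Boxes.** No point of a 1-wall lies in the bounding box of the others. Each is thus the unique extreme point in one of $2D$ directions. Also $L\le\log_2|\mathcal C|\le2D\log_2q$.

**Zero sets.** A 1-wall of width $N\ge2$ gives a nonsingular diagonal $N\times N$ matrix of function values, so $N\le D$. The functions defining $\mathcal G[z,z']$ vanish at $z$, and those defining $\mathcal G[z',z]$ do not. By induction, the functions defining a family of depth $j$ span at least $j$ dimensions.

**Branches.** A region is the node set of an infinite path from the root. Splitting on the two children of each node gives $L=\infty$. All branches through a fixed node outside $X_i$ leave $X_i$ at the same place. In a 2-wall, each branch therefore has at most two forks with the other branches, so there are at most four branches.

**Intervals.** An interval containing the outer two of three points contains the middle one, so $w_1=2$. For every $N$, the regions $X_i=[i,i+N-1]$ and sets $S_i=\{i-1,i+N\}$, for $1\le i\le N$, form a 2-wall.
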